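\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\erre}{\mathbb{R}}
\newcommand{\cp}[2]{\langle#1,#2\rangle}
\newcommand{\var}{\mathop{\mathrm{Var}}\nolimits}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defi}[prop]{Definition}
\newenvironment{demo}{\par\noindent{\em Proof}.\ }{\hfill\rule{1.5ex}{1.5ex}\medskip\par}
\newenvironment{rmk}{\refstepcounter{prop}\medskip\par\noindent\textbf{Remark \theprop\ }}{\medskip\par}

\title{Minimax regret for stochastic advertising models\\ with unknown delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the advertising model of Gozzi and Marinelli, with delays in the
state and in the control, when both lag distributions and the baseline drift
are unknown and have to be learned over $N$ product launches. For concave
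utilities with Lipschitz derivative and strongly convex costs of quadratic
growth, we construct a strategy with regret $O(\sqrt N\log N)$, uniformly over
lag measures of bounded mass, point delays included. For a purely terminal
utility that increases somewhere and a cost with Lipschitz derivative, this
order is optimal, even over lag densities in a large enough ball of $H^s$, for
any integer $s\ge0$. Without terminal utility the bound improves to
$O(\sqrt N)$. For the terminal utility $\gamma y$ and a quadratic cost, with
horizon $T$ and noise level $\sigma$, the minimax regret is asymptotic to
$\frac{\gamma\sigma\sqrt T}{4\pi}\sqrt N\log N$, and $H^s$ regularity divides
the constant by $s+1$. The constant is attained by experimenting with an
opening burst of advertising that decays like $t^{-1/2}$.
\end{abstract}

\section{Introduction}
Gozzi and Marinelli \cite{GM} describe the goodwill of a new product by a
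controlled stochastic delay differential equation (SDDE). Their model adds to
that of Nerlove and Arrow \cite{NA} a distribution of forgetting times and a
distribution of lags between spending and its effect. The firm maximizes the
expected utility of goodwill at the launch date $T$, net of advertising costs.

Much has since been learned about such problems. The effect of the lags on the
optimal policy is studied in \cite{GMS}, partial smoothing for delays in the
control in \cite{GMa1,GMa2}, viscosity solutions with both delays in
\cite{dF}, and optimal feedbacks under convexity in \cite{dFSW}. In these works
the lag distributions are known. A firm, however, can only find them out by
advertising, and the problem of how much to spend on experiments goes back at
least to Little \cite{Li}. Here the unknowns are two measures. We ask how much
profit is necessarily lost in learning them, and which experiment should be run.

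The loss is measured by the regret over $N$ independent launches, relative to a
firm that knows the model. The baseline drift, which carries the effect of the
past, is also unknown unless stated otherwise. Utilities are concave with
Lipschitz derivative. The cost is strongly convex with quadratic growth, and the
spending rate is nonnegative with no upper bound. Our results are the following.
\begin{itemize}
\item The regret can be kept below $C\sqrt N\log N$, uniformly over lag measures
of bounded mass, and below $C\sqrt N$ if there is no terminal utility
(Theorem \ref{th:upper}).
\item Suppose that the utility is purely terminal, as in \cite{GM}, and
increases somewhere, and that the marginal cost is Lipschitz. Then the order
$\sqrt N\log N$ cannot be improved in the worst case, even for lag densities in
a large enough ball of $H^s$, whatever the integer $s$ (Theorem \ref{th:lower}).
\item In the explicit example of \cite{GM}, with utility $\gamma y(T)$ and cost
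$\beta z^2$, the minimax regret over $H^s$ densities on $[0,T]$ is
\[
(1+o(1))\,\frac{\gamma\sigma\sqrt T}{4\pi(s+1)}\,\sqrt N\log N .
\]
Arbitrary measures have the same constant as $L^2$ densities
(Theorem \ref{th:exact}).
\item If the baseline is generated by a known advertising history, the answer
depends on that history. In an instance of the same example, the order is
$\sqrt N\log N$ when the history continues smoothly into the campaign, and
$N^{1/(2s+3)}$ when there is no earlier advertising (Theorem \ref{th:hist}).
\end{itemize}

The logarithm has a simple explanation. An experiment of energy $E_j$ at
frequency $j$ costs about $E_j$. It leaves an error in the lag distribution that
costs about $N/(j^2E_j)$ over the remaining launches. The best compromise costs
$\sqrt N/j$, and smoothness only decides where this harmonic series is cut off.

With finitely many unknown parameters, regret of order $\sqrt N$ is familiar
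from dynamic pricing \cite{KZ} and, up to logarithms, from linear-quadratic
control \cite{MTR,SF} and episodic linear-convex control \cite{GHZ,STZ}. From
these works we take two ideas: certainty equivalence loses only the square of
the estimation error, and the optimal action may be uninformative. The closest
nonparametric result known to us is that of Neuman and Zhang \cite{NZ}. They
learn a price impact kernel, under a different observation scheme, with regret
of order $N^{3/4}$ up to logarithms for regular kernels. Rei{\ss} \cite{Re}
found minimax estimation rates for the kernel of an uncontrolled SDDE, and our
estimator of the forgetting distribution starts from similar moment equations.
We also use wavelet thresholding \cite{DJ}. Our experiment rests on writing
integration as the square of half-integration, a factorization used for private
continual counting in \cite{FHU}.

Section \ref{sec:model} sets up the learning problem. In section
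\ref{sec:reformul} we lift it to a Hilbert space and bound the loss caused by a
feedback computed from a wrong model. Section \ref{sec:est} constructs the
estimators. The general upper and lower bounds are proved in section
\ref{sec:regret}, and section \ref{sec:example} treats the explicit example.

\section{The advertising model}\label{sec:model}
Fix $T,\sigma>0$ and $y_0\in\erre$. Functions on $[0,T]$ are extended by zero to
negative times, $*$ denotes convolution, and $\|\cdot\|$ is the norm of
$L^2(0,T)$. During one launch the goodwill obeys
\begin{equation}\label{eq:SDDE}
dy(t)=\big[g(t)+(a*y)(t)+(b*z)(t)\big]dt+\sigma\,dW(t),\qquad y(0)=y_0,
\end{equation}
where the spending rate $z\ge0$ is progressively measurable with
$\E\|z\|^2<\infty$. A \emph{model} $\theta=(a,b,g)$ consists of two finite
signed measures on $[0,T]$ and a bounded Borel function, the baseline. The
equation of \cite{GM} corresponds, after reversing the sign of the lag
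variable, to
\begin{equation}\label{eq:dens}
a=a_0\delta_0+a_1(\tau)\,d\tau,\qquad b=b_0\delta_0+b_1(\tau)\,d\tau .
\end{equation}
There $g$ is the contribution of the goodwill and the spending before time zero,
so it depends on the kernels even when these histories are known.

The objective functional is
\[
J_\theta(z)=\E\Big[\varphi(y(T))+\int_0^T\big(\ell(y(t))-h(z(t))\big)dt\Big],
\qquad V_\theta=\sup_z J_\theta(z).
\]
Throughout the paper we assume that:
\begin{enumerate}
\item $\varphi,\ell:\erre\to\erre$ are concave with Lipschitz derivative;
\item $h:\erre_+\to\erre$ is continuous and strongly convex, and
$h(z)\le C(1+z^2)$.
\end{enumerate}
Given $M>0$, let $\Theta$ be the class of models for which $\|g\|_\infty$ and
the total variations of $a$ and $b$ are at most $M$. For an integer $s\ge0$, let
$\Theta_s\subset\Theta$ consist of the models of the form (\ref{eq:dens}) with
$\|a_1\|_{H^s(0,T)},\|b_1\|_{H^s(0,T)}\le M$.

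\begin{defi}
Consider $N$ launches $(y_i,z_i)$ with the same model and independent Brownian
motions. A \emph{strategy} for a class $\Theta'$ gives $z_i(t)\ge0$ as a Borel
function of $t$, an independent random seed, $y_1,\dots,y_{i-1}$ and
$y_i|_{[0,t]}$. For each $\theta\in\Theta'$ the resulting equations must have a
unique strong solution, with $\E\|z_i\|^2<\infty$. The \emph{minimax regret} is
\[
R_N(\Theta')=\inf_{\rm strategies}\ \sup_{\theta\in\Theta'}\
\sum_{i=1}^N\big(V_\theta-J_\theta(z_i)\big).
\]
\end{defi}
The firm knows $N,T,\sigma,y_0,\varphi,\ell,h$ and the class. Constants $C,c>0$
and terms $o(1)$ never depend on the unknown model, constants never depend on
$N$, and $N$ is assumed large.

\section{Reformulation in Hilbert space}\label{sec:reformul}
Let $f$ solve $f'=a*f$, $f(0)=1$, and put $k=f*b$ and $m=y_0f+f*g$. By variation
of constants,
\begin{equation}\label{eq:voc}
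y=m+k*z+x,\qquad x(t)=\sigma\int_0^tf(t-u)\,dW(u),
\end{equation}
and $dx=(a*x)\,dt+\sigma\,dW$. By Gronwall's lemma there is $C_0$ that bounds
$|f|$, $|f'|$, $|m|$, $|k|$ and the total variation of $k$, uniformly on
$\Theta$. We call $(m,k,a)$ a \emph{triple} if $m$ is continuous with
$m(0)=y_0$, $k$ is Borel, $|m|,|k|\le C_0$, and $a$ has total variation at most
$M$. Estimated triples need not come from a model.

Let $X=L^2([0,T],dt+\delta_T)$, with the atom omitted if $\varphi=0$. Its norm is
denoted by $|\cdot|$. The function
$U(Y)=\varphi(Y(T))+\int_0^T\ell(Y(t))\,dt$ is concave on $X$, with Lipschitz
gradient $DU$. Write $k_t=k(\cdot-t)$ and $f_t=f(\cdot-t)$, and define
$K:L^2(0,T)\to X$ by $Kz=k*z$. Then $\|K\|_{\rm op}\le C\|k\|$. As is customary
for Volterra equations (see \cite{VZ}), we take as state the forecast of the
whole path:
\[
Y_t=m+\int_0^tk_uz(u)\,du+\sigma\int_0^tf_u\,dW(u)\in X,\qquad Y_T=y .
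\]

Let $\Gamma(p)$ be the maximizer of $pz-h(z)$ over $z\ge0$. By strong convexity,
\begin{equation}\label{eq:Gamma}
(\Gamma(p)-\Gamma(p'))(p-p')\ge c\,|\Gamma(p)-\Gamma(p')|^2 .
\end{equation}
For any triple, consider the maximization of $\E[U(Y_T)-\int_t^Th(z)\,du]$ from
$Y_t=Y$. The problem is strongly concave, and its unique solution is
characterized by
\begin{equation}\label{eq:foc}
z(u)=\Gamma\big(\cp{k_u}{\E[DU(Y_T)\,|\,\mathcal F_u]}\big),\qquad t\le u\le T .
\end{equation}
The solution adapted to $W$ also satisfies (\ref{eq:foc}) after independent
randomness is added to the filtration. We set $P(t,Y)=\E\,DU(Y_T)$ along this
solution.

\begin{prop}\label{prop:feedback}
For any two triples, the second marked by hats, $|P(t,Y)|\le C(1+|Y|)$ and
\[
|P(t,Y)-\hat P(t,\hat Y)|\le C\big(|Y-\hat Y|+(1+|Y|)\|K-\hat K\|_{\rm op}
+\|f-\hat f\|\big).
\]
The optimal pair $(Y^*,z^*)$ starting from $Y_0=m$ satisfies
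\[
\E[DU(Y_T^*)\,|\,\mathcal F_t]=P(t,Y^*_t),\qquad
z^*(t)=\Gamma\big(\cp{k_t}{P(t,Y_t^*)}\big).
\]
\end{prop}
\begin{demo}
In this proof norms and scalar products include the expectation, and $K$ acts on
controls on $[t,T]$. Write $Y_T=\eta+Kz$, where
$\eta=Y+\sigma\int_t^Tf_u\,dW(u)$. Comparison with the zero control, using the
concavity of $U$ and $h(z)\ge cz^2-C$, gives $\|z\|\le C(1+|\eta|)$. By
(\ref{eq:Gamma}), (\ref{eq:foc}) and then the concavity of $U$,
\begin{align*}
c\|z-\hat z\|^2
&\le\cp{K^*DU(\eta+Kz)-\hat K^*DU(\hat\eta+\hat K\hat z)}{z-\hat z}\\
&\le\cp{K^*DU(\eta+Kz)-\hat K^*DU(\hat\eta+\hat Kz)}{z-\hat z}.
\end{align*}
Hence $\|z-\hat z\|\le C(|\eta-\hat\eta|+(1+|\eta|)\|K-\hat K\|_{\rm op})$, and
the bounds on $P$ follow. The same estimate, applied to $K1_{[t,T]}$ and
$K1_{[t',T]}$, shows that $P$ is continuous in $t$.

The estimate also holds for square integrable $\mathcal F_t$-measurable initial
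data $Y$. The identity $\E[DU(Y_T)|\mathcal F_t]=P(t,Y)$ is clear for simple $Y$,
so it holds for all such $Y$. The restriction of $z^*$ to $[t,T]$ solves
(\ref{eq:foc}) with $Y=Y^*_t$, which proves the last claim.
\end{demo}

A firm that believes in the triple $(\hat m,\hat k,\hat a)$ can use the following
feedback, which involves only the observed goodwill and its own spending:
\begin{equation}\label{eq:CE}
\begin{gathered}
\hat x=y-\hat m-\hat k*z,\qquad
\sigma\hat W(t)=\hat x(t)-\int_0^t(\hat a*\hat x)(u)\,du,\\
\hat Y_t=\hat m+\int_0^t\hat k_uz(u)\,du+\sigma\int_0^t\hat f_u\,d\hat W(u),\qquad
z(t)=\Gamma\big(\cp{\hat k_t}{\hat P(t,\hat Y_t)}\big).
\end{gathered}
\end{equation}
The last integral is defined by parts. Since $\hat f$ is Lipschitz on $[0,T]$,
every continuous $w$ with $w(0)=0$ satisfies
\begin{equation}\label{eq:parts}
\Big|\int_0^t\hat f_u\,dw(u)\Big|^2\le C\Big(w(t)^2+\int_0^tw(u)^2du\Big).
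\end{equation}

\begin{prop}\label{prop:gap}
Let $\theta\in\Theta$ and let $(\hat m,\hat k,\hat a)$ be any triple. The system
(\ref{eq:SDDE}), (\ref{eq:CE}) has a unique strong solution, and
\[
V_\theta-J_\theta(z)\le C\varepsilon^2,\qquad
\varepsilon=\|m-\hat m\|_\infty+\|K-\hat K\|_{\rm op}+\|f-\hat f\| .
\]
\end{prop}
\begin{demo}
We have $\hat x=x+e$ with $e=m-\hat m+(k-\hat k)*z$. Thus $\hat Y_t$ is the sum of
a process that does not involve $z$ and has bounded second moments, and a term
linear in $z$ of norm at most $C\int_0^t|z|$. The closed loop is therefore a
Lipschitz Volterra equation for $z$. It has a unique solution, and
$\E\|z\|^2\le C$.

Set
\begin{equation}\label{eq:G}
G(t)=\int_0^t((a-\hat a)*f)(u)\,du=(f-\hat f)(t)-\int_0^t(\hat a*(f-\hat f))(u)\,du .
\end{equation}
By the stochastic Fubini theorem,
\[
\sigma(\hat W-W)(t)=\sigma\int_0^tG(t-u)\,dW(u)+e(t)-\int_0^t(\hat a*e)(u)\,du .
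\]
So $\E\|\hat W-W\|^2\le C\varepsilon^2$. If $Y$ is the true state under $z$, then
(\ref{eq:parts}) gives $\E\int_0^T|\hat Y_t-Y_t|^2dt\le C\varepsilon^2$.

Let $p(t)=\cp{\hat k_t}{\hat P(t,\hat Y_t)}$ and $p^*(t)=\cp{k_t}{P(t,Y^*_t)}$. By
Proposition \ref{prop:feedback},
\begin{align*}
|p(t)-p^*(t)|\le{}&C\Big(|\hat Y_t-Y_t|+\int_0^t|z-z^*|\,du+\varepsilon(1+|Y_t^*|)\Big)\\
&+\big|\E\big[((\hat K-K)^*DU(Y_T^*))(t)\,\big|\,\mathcal F_t\big]\big| .
\end{align*}
Since $|z-z^*|\le C|p-p^*|$, Gronwall's lemma yields
$\E\|p-p^*\|^2+\E\|z-z^*\|^2\le C\varepsilon^2$.

Finally, $h(z)-h(z^*)\le p\,(z-z^*)$ because $z=\Gamma(p)$, while
\[
\E[U(Y_T^*)-U(Y_T)]\le\E\int_0^Tp^*(z^*-z)\,dt+C\,\E\|z-z^*\|^2
\]
because $DU$ is Lipschitz. Adding the two bounds, we get
\[
V_\theta-J_\theta(z)\le\E\int_0^T(p-p^*)(z-z^*)\,dt+C\varepsilon^2\le C\varepsilon^2 .
\]
\end{demo}

\section{Estimation of the lags}\label{sec:est}
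Let $n=\lceil\sqrt N\rceil$. The firm first runs an even number $n_0\ge2n$ of
\emph{silent} launches, with $z=0$. It then runs $n$ \emph{test} launches with a
fixed deterministic schedule.

\begin{prop}\label{prop:f}
There are estimators $\hat m,\hat a$, based on the silent launches and
admissible as entries of a triple, such that
$\E\|\hat m-m\|_\infty^2+\E\|\hat f-f\|^2\le C/n$ on $\Theta$.
\end{prop}
\begin{demo}
For $\hat m$ take the average of the silent paths, truncated at $\pm C_0$.
Differences of pairs of these paths, divided by $\sqrt2$, provide $n$
independent copies of $x$. For a measure $\alpha$ of total variation at most $M$
and $0\le\tau<T$, let
\[
S_\alpha(\tau)=\frac1{T-\tau}\int_\tau^Tx(t-\tau)\,\big[dx(t)-(\alpha*x)(t)\,dt\big].
\]
Let $\bar S_\alpha$ be its average over the copies, and put
$\|S\|_\circ^2=S(0)^2+\|S\|^2$. Choose $\hat a$ within $n^{-1/2}$ of minimizing
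$\|\bar S_\alpha\|_\circ$. A measurable choice is possible from a countable
weak$^*$ dense set.

We claim that $\Delta=\sup_\alpha\|\bar S_\alpha-\E S_\alpha\|_\circ$ satisfies
$\E\Delta^2\le C/n$. The bracket in $S_\alpha$ equals
$\sigma\,dW+((a-\alpha)*x)\,dt$. The martingale term does not depend on
$\alpha$, and its variance is bounded uniformly in $\tau$, because
$\E x(t)^2\le Ct$. The fluctuation of the other term is at most $2M$ times the
uniform error of the empirical covariance of $x$. The map
$(t,u)\mapsto x(t)x(u)$ is $\frac12$-H\"older with values in $L^8(\Omega)$. By
the Marcinkiewicz--Zygmund inequality and Kolmogorov's criterion, that uniform
error has $L^8$ norm at most $Cn^{-1/2}$. This proves the claim. As $\E S_a=0$,
we obtain $\|\E S_\alpha\|_\circ\le2\Delta+n^{-1/2}$ at $\alpha=\hat a$.

It remains to invert. Put $q=(a-\alpha)*f$ and
$H(\tau)=(T-\tau)^{-1}\int_\tau^T(T-u)q(u)\,du$. The It\^o isometry and an
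integration by parts give
\begin{align*}
\sigma^{-2}\E S_\alpha(\tau)&=\frac1{T-\tau}\int_\tau^T(T-u)f(u-\tau)q(u)\,du\\
&=H(\tau)+\int_\tau^Tf'(u-\tau)\frac{T-u}{T-\tau}H(u)\,du .
\end{align*}
This Volterra equation has a bounded kernel, so
$\|H\|_\circ\le C\|\E S_\alpha\|_\circ$. Moreover
\[
\int_0^tq(u)\,du=H(0)-H(t)+\int_0^t\frac{H(u)}{T-u}\,du ,
\]
which has $L^2$ norm at most $C\|H\|_\circ$ by Hardy's inequality. For
$\alpha=\hat a$ the left side is the function $G$ of (\ref{eq:G}), and
$\|f-\hat f\|\le C\|G\|$ by Gronwall's lemma.
\end{demo}

For an integer $Q$, define the burst
\[
\zeta(t)=\frac{\sqrt Q}{\pi}\int_0^1\frac{e^{-Qtv}}{\sqrt{v(1-v)}}\,dv .
\]
It is positive, smooth and decreasing, with $\zeta(0)=\sqrt Q$ and
$\zeta(t)\le Ct^{-1/2}$. Also $\zeta(t)\sim(\pi t)^{-1/2}$ as $Qt\to\infty$. Its
Laplace transform is $(\lambda(1+\lambda/Q))^{-1/2}$. Therefore, as $Q\to\infty$,
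\begin{equation}\label{eq:zeta}
(\zeta*\zeta)(t)=1-e^{-Qt},\qquad\int_0^T\zeta\,dt\le C,\qquad
\|\zeta\|^2=\frac{1+o(1)}{\pi}\log Q .
\end{equation}

\begin{prop}\label{prop:k}
Consider the class $\Theta_s$, or the class $\Theta$ with $s=0$. Let $Q$ be the
least power of $2$ with $Q\ge N^{1/(4s+4)}$. Suppose that $n_0/n\to\infty$ and
that the test schedule is $A\zeta$, with $A>0$ fixed. There is an estimator
$\hat k$ with $|\hat k|\le C_0$ and
\[
\E\|\hat k-k\|^2\le(1+o(1))\,\frac{\sigma^2T}{nA^2}\,\frac{\log Q}{\pi} .
\]
\end{prop}
\begin{demo}
Let $D$ be the average test path minus the average silent path, and set
$Z(t)=A^{-1}\int_0^t\zeta(t-u)\,dD(u)$. By (\ref{eq:voc}) and (\ref{eq:zeta}),
\[
Z(t)=(Qe^{-Q\cdot}*k)(t)+\nu\int_0^t\tilde\zeta(t-u)\,dB(u),
\]
where $B$ is a Brownian motion, $\tilde\zeta=\zeta+\zeta*f'$ and
$\nu^2=\sigma^2A^{-2}(1/n+1/n_0)$. Hence, for piecewise polynomial $\psi$,
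\[
\tilde k(\psi)=\int_0^T\psi Z\,dt+\frac1Q\int_0^T\psi\,dZ
\]
is a Gaussian unbiased estimator of $\int\psi k$. We have
$\|\tilde\zeta\|\le\|\zeta\|+C$ and
$|\tilde\zeta(0)|+\int_0^T|\tilde\zeta'|\le C\sqrt Q$. The latter bound and
Young's inequality give
\begin{equation}\label{eq:dZ}
\var\int_0^T\psi\,dZ\le C\nu^2Q\|\psi\|^2 .
\end{equation}

Divide $[0,T]$ into $Q$ equal intervals. Let $\Pi$ be the orthogonal projection
onto piecewise polynomials of degree at most $s$, and let
$\tilde k_0=\sum_i\tilde k(\psi_i)\psi_i$ for an orthonormal basis $(\psi_i)$ of
its range. The range has dimension $(s+1)Q$. Using Bessel's inequality for the
first term of $\tilde k$ and (\ref{eq:dZ}) for the second, we get
\[
\big(\E\|\tilde k_0-\Pi k\|^2\big)^{1/2}\le\nu\big(\sqrt T\,\|\zeta\|+C\big).
\]
By (\ref{eq:zeta}) this is the asserted main term. It suffices to estimate
$k-\Pi k$ with mean square error $O(N^{-1/2})$, and then to truncate the sum at
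$\pm C_0$.

On $\Theta_s$, repeated differentiation of $k'=a_0k+a_1*k+b_1$ shows that
$\|k\|_{H^{s+1}}\le C$. So $\|k-\Pi k\|^2\le CQ^{-2s-2}\le CN^{-1/2}$, and the zero
estimator will do.

On $\Theta$, expand $k-\Pi k$ in Haar functions. Level $l\ge0$ has $2^lQ$ of
them. As $k$ has bounded variation, the absolute values of its coefficients at
level $l$ sum to at most $C(2^lQ)^{-1/2}$. The primitive $\Psi$ of such a Haar
function $\psi$ vanishes at $0$ and $T$, and $\|\Psi\|\le C/Q$. Since
$\int\psi Z\,dt=-\int\Psi\,dZ$, (\ref{eq:dZ}) gives $\var\tilde k(\psi)\le\tau^2$,
where $\tau=CQ^{-3/2}$ is known. Apply soft thresholding at
$\lambda_l=(l+1)\tau$. A coefficient $\kappa$ observed with noise $w$ is then
estimated with error at most $\min(|\kappa|,2\lambda_l)+(|w|-\lambda_l)^+$. The
total mean square error is at most
\[
C\sum_{l\ge0}\Big(\lambda_l(2^lQ)^{-1/2}+2^lQ\tau^2e^{-(l+1)^2/2}\Big)
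\le CQ^{-2}\le CN^{-1/2}.
\]
\end{demo}

Without terminal utility the norm $\|K\|_{\rm op}$ is weaker, and a cheaper
experiment is enough.

\begin{prop}\label{prop:op}
Let $\varphi=0$, and let the test schedule be $t^{-1/4}$. There is an estimator
$\hat k$ with $|\hat k|\le C_0$ and $\E\|\hat K-K\|_{\rm op}^2\le C/n$ on $\Theta$.
\end{prop}
\begin{demo}
The Laplace transform of the schedule is $c_1\lambda^{-3/4}$ for a constant
$c_1>0$. With $D$ as above, let $\tilde K$ be the restriction to $(0,T)$ of the
convolution operator with Laplace symbol
\[
c_1^{-1}\lambda^{-1/4}\int_0^Te^{-\lambda t}\,dD(t),\qquad\mathrm{Re}\,\lambda=1 .
\]
The mean of $D$ contributes exactly $K$. By Plancherel's theorem,
\[
\|\tilde K-K\|_{\rm op}\le C\sup_{\omega\in\erre}\frac{|w(\omega)|}{(1+|\omega|)^{1/4}},
\qquad w(\omega)=\int_0^Te^{-(1+i\omega)t}\,d(D-\E D)(t).
\]
Both $w(\omega)$ and $w'(\omega)$ are centered Gaussian with variance at most
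$C/n$. So $\E\sup_{[l,l+1]}|w|^8\le Cn^{-4}$ for every integer $l$. Summing with
weights $(1+|l|)^{-2}$ gives $\E\|\tilde K-K\|_{\rm op}^8\le Cn^{-4}$. Take
$\hat k$ within $n^{-1/2}$ of minimizing $\|\hat K-\tilde K\|_{\rm op}$ over a
countable $L^2$-dense subset of $\{|\hat k|\le C_0\}$.
\end{demo}

\section{Unknown delays in the state and in the control}\label{sec:regret}

\begin{thm}\label{th:upper}
Under the standing assumptions, $R_N(\Theta)\le C\sqrt N\log N$. If $\varphi=0$,
then $R_N(\Theta)\le C\sqrt N$.
\end{thm}
\begin{demo}
Run $n_0=2\lceil n\sqrt{\log N}\,\rceil$ silent launches and $n$ launches with
$z=\zeta$. Then use (\ref{eq:CE}) with the estimators of Propositions
\ref{prop:f} and \ref{prop:k}. A launch with a deterministic schedule $z$ has
regret at most $C(1+\|z\|^2)$, so the experiments cost $O(\sqrt N\log N)$. By
Proposition \ref{prop:gap}, applied conditionally on the estimators, each later
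launch costs $O(N^{-1/2}\log N)$. If $\varphi=0$, take $n_0=2n$ and use
Proposition \ref{prop:op} in place of Proposition \ref{prop:k}.
\end{demo}

The lower bounds use Gaussian priors under which $a$ is known. Fix a class
$\Theta'$ and a reference model $(a,b^\circ,g^\circ)$ with response $k^\circ$.
Take at most $N$ smooth functions $e_j$ with $e_j(0)=0$, and put
$u_j=e_j'-a*e_j$, so that $f*u_j=e_j$. Let
\begin{equation}\label{eq:prior}
b=b^\circ+u(\tau)\,d\tau,\qquad u=\sum_j\xi_ju_j,\qquad k=k^\circ+\sum_j\xi_je_j ,
\end{equation}
where the $\xi_j$ are independent centered Gaussian variables with variances
$\alpha_j^2\le1$. The baseline is either
\begin{equation}\label{eq:base}
g=g^\circ+B/\log N,
\end{equation}
with $B$ an independent Brownian motion, or an affine function of $\xi$. We
assume that there is an event $\mathcal G$, whose complement has probability
$O(N^{-p})$ for every $p$, on which $\theta\in\Theta'$ and the following hold for
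some constants $\beta,L>0$:
\begin{itemize}
\item[(A)] there is a deterministic $z^\theta$ with $\|z^\theta\|\le C$ and
$V_\theta-J_\theta(z)\ge\beta\,\E\|z-z^\theta\|^2$ for all controls $z$;
\item[(B)] $|\xi-\xi'|\le L\|z^\theta-z^{\theta'}\|$ for any two models in
$\mathcal G$.
\end{itemize}
Write $\bar z=N^{-1}\sum_iz_i$, and let $v_j$ be the posterior variance of
$\xi_j$ given the seed and all $N$ paths.

\begin{prop}\label{prop:bayes}
Suppose that a strategy has regret at most $R$ on $\Theta'$. Modify it by
stopping all spending once the total $\sum_i\int z_i^2$ reaches $N^2$. Under the
prior, the modified strategy satisfies
\begin{gather}
\beta\,\E\Big[1_{\mathcal G}\sum_i\|z_i-z^\theta\|^2\Big]\le(1+C/N)R,\label{eq:b1}\\
\beta\,\E\Big[\frac N{L^2}\sum_jv_j+\sum_i\|z_i-\bar z\|^2\Big]\le(1+C/N)R+1 .\label{eq:b2}
\end{gather}
Moreover $v_j\ge1/P_j$, where in the case (\ref{eq:base})
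\begin{equation}\label{eq:Pj}
P_j=\alpha_j^{-2}+(\log N)^2\|(u_j*\bar z)'\|^2+\sigma^{-2}\sum_i\|u_j*(z_i-\bar z)\|^2,
\end{equation}
and in the affine case
$P_j=\alpha_j^{-2}+\sigma^{-2}\sum_i\|\partial_{\xi_j}g+u_j*z_i\|^2$.
\end{prop}
\begin{demo}
After the modification the drifts $g+b*z_i$ are bounded in $L^2$ for each fixed
model. Girsanov's formula therefore gives the law of the observations on
$\Theta'$, and defines it for the other models of the prior.

If the threshold is reached on $\mathcal G$, the original strategy has
$\sum_i\|z_i-z^\theta\|^2\ge N^2/2$, and stopping adds at most $CN$ to this sum.
With (A) this gives (\ref{eq:b1}).

By (B) and Kirszbraun's theorem, the map $z^\theta\mapsto\xi$ extends to an
$L$-Lipschitz map on $L^2(0,T)$. Its value $\hat\xi$ at $\bar z$ satisfies
$|\hat\xi-\xi|\le L\|\bar z-z^\theta\|$ on $\mathcal G$. Now
\[
\sum_i\|z_i-z^\theta\|^2=N\|\bar z-z^\theta\|^2+\sum_i\|z_i-\bar z\|^2,\qquad
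\E|\hat\xi-\xi|^2\ge\E\sum_jv_j .
\]
The moments of $|\hat\xi-\xi|$ and $\sum_i\|z_i-\bar z\|^2$ grow at most
polynomially in $N$, so the complement of $\mathcal G$ contributes $o(1)$. This
proves (\ref{eq:b2}).

Given the data, the $z_i$ are fixed functions. The log-likelihood is then an
affine function of the parameters minus $(2\sigma^2)^{-1}\sum_i\|g+b*z_i\|^2$.
Hence the posterior is Gaussian, however the schedules were chosen. The squared
Cameron--Martin norm of a displacement $(\dot\xi,\dot g)$ under the posterior is
its squared norm under the prior, plus
\[
\sigma^{-2}\sum_i\Big\|\dot g+\sum_j\dot\xi_j\,u_j*z_i\Big\|^2 .
\]
The variance $v_j$ is at least the reciprocal of the squared norm of any
displacement with $\dot\xi_j=1$. Take for $\dot\xi$ the $j$th unit vector and, in
the case (\ref{eq:base}), take $\dot g=-u_j*\bar z$.
\end{demo}

Formula (\ref{eq:Pj}) says that an unknown baseline hides the effect of the
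average schedule. The firm learns essentially only from differences between
launches, and by (\ref{eq:b2}) it pays for these.

\begin{prop}\label{prop:log}
Let the reference model satisfy the inequalities defining $\Theta_s$ strictly.
Use (\ref{eq:prior}) and (\ref{eq:base}) with
\[
e_j(\tau)=\chi(\tau)\sin(\omega j\tau),\qquad
\alpha_j^2=\frac{\log N}{j\sqrt N},\qquad
\log N\le j\le Q:=\frac{N^{1/(4s+4)}}{(\log N)^2},
\]
where $\chi$ is smooth and $\omega T/\pi$ is a positive integer. For a fixed
$\kappa>0$ let
\[
\mathcal G=\{\|u\|_{H^s}+\|u\|_\infty+\|g-g^\circ\|_\infty\le\kappa\}.
\]
Then $\mathbb P(\mathcal G^c)=O(N^{-p})$ for every $p$, and there is a constant
$\varrho$ such that
\begin{equation}\label{eq:bessel}
\sum_jj^{-2}\|u_j*\psi\|^2\le\varrho\|\psi\|^2,\qquad\psi\in L^2(0,T).
\end{equation}
If the models in $\mathcal G$ belong to $\Theta'$ and satisfy (A) and (B), then
for any such $\varrho$
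\[
R_N(\Theta')\ge(1-o(1))\,\frac{2\beta\sigma}{L\sqrt\varrho}\,\frac{\sqrt N\log N}{4s+4}.
\]
\end{prop}
\begin{demo}
We have $\|u_j\|_{H^s}\le Cj^{s+1}$, $|u_j|\le Cj$ and $|u_j'|\le Cj^2$. Thus
$\E\|u\|_{H^s}^2$ and $\sup_\tau\E u(\tau)^2$ are at most $C(\log N)^{-3}$.
Gaussian tail bounds, with a union bound over a grid of $N^3$ points for
$\|u\|_\infty$, give $\mathbb P(\mathcal G^c)\le Ce^{-c(\log N)^2}$.

If $(w_j)$ is orthonormal in $L^2(0,T)$ and $\tilde\chi$ is bounded, Bessel's
inequality at each time gives
\begin{equation}\label{eq:bes0}
\sum_j\|(\tilde\chi w_j)*\psi\|^2\le T\|\tilde\chi\|_\infty^2\|\psi\|^2 .
\end{equation}
This implies (\ref{eq:bessel}). Since
$(u_j*\psi)'=e_j'(0)\psi+e_j''*\psi-a*e_j'*\psi$, it also implies
$\sum_jj^{-2}\|(u_j*\psi)'\|^2\le CQ^2\|\psi\|^2$. As $(\log N)^2Q^2\le\sqrt N$,
(\ref{eq:Pj}) yields
\[
\frac{\sigma^2}{\varrho}\sum_j\frac{P_j}{j^2}\le C\sqrt N\,(1+\|\bar z\|^2)
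+\sum_i\|z_i-\bar z\|^2 .
\]
By (\ref{eq:b1}), $\E\|\bar z\|^2\le C(1+R/N)$. On the other hand,
\[
\frac N{L^2P_j}+\frac{\sigma^2P_j}{\varrho j^2}\ge\frac{2\sigma\sqrt N}{L\sqrt\varrho}\,\frac1j .
\]
Summing over $j$ and using (\ref{eq:b2}), we find
\[
(1+CN^{-1/2})R+C\sqrt N\ge\frac{2\beta\sigma\sqrt N}{L\sqrt\varrho}\sum_j\frac1j .
\]
The last sum is $(1+o(1))\log N/(4s+4)$.
\end{demo}

\begin{thm}\label{th:lower}
Assume in addition that $\ell=0$, that $\varphi'$ is positive somewhere, and that
$h$ has a Lipschitz derivative. For every integer $s\ge0$ and every sufficiently
large $M$,
\[
c\sqrt N\log N\le R_N(\Theta_s)\le R_N(\Theta)\le C\sqrt N\log N .
\]
The lower bound persists under the sign conditions $a_0\le0$, $b_0\ge0$,
$b_1\ge0$ of \cite{GM}.
\end{thm}
\begin{demo}
We choose a reference model whose optimal control is deterministic, although
$\varphi$ may be nonlinear. Let $f\ge0$ be smooth and nonincreasing, with $f(0)=1$
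and $f=0$ on $[T/2,T]$. It satisfies $f'=a*f$ if $a_0=f'(0)$ and $a_1$ is the
smooth solution of $a_1+a_1*f'=f''-a_0f'$. Let $b_0^\circ=0$, and let $b_1^\circ$ be
smooth, zero on $[0,T/2]$ and positive on $(T/2,T]$. Then $k^\circ$ is also zero on
$[0,T/2]$ and positive on $(T/2,T]$. In Proposition \ref{prop:log} take
$\omega=8\pi/T$, and take $\chi=0$ on $[0,5T/8]$ and $\chi=1$ on $I=[3T/4,T]$.

Under every model of the prior, $y(T)$ depends only on the spending before $T/2$
and on the noise after $T/2$. With $\Phi(y)=\E\varphi(y+x(T))$ we thus have
\[
J_\theta(z)=\E\Big[\Phi\big(m(T)+(k*z)(T)\big)-\int_0^Th(z)\,dt\Big].
\]
The expression in brackets is a deterministic, strongly concave function of
$z\in L^2(0,T)$. So (A) holds, with $z^\theta$ its maximizer, which is
characterized by
\[
z^\theta(t)=\Gamma\big(\mu_\theta k(T-t)\big),\qquad
\mu_\theta=\Phi'\big(m(T)+(k*z^\theta)(T)\big).
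\]

Since $\varphi'$ is nonincreasing and positive somewhere, $\mu:=\Phi'(\bar y)>0$ for
some $\bar y$. Multiply $b_1^\circ$ by a constant so that $\mu k^\circ>h'(0)$ on $I$,
and put $z^\circ(t)=\Gamma(\mu k^\circ(T-t))$. Choose a constant $g^\circ$ with
$m^\circ(T)+(k^\circ*z^\circ)(T)=\bar y$. Then $\mu_\theta=\mu$ at the reference model.
Let $M$ exceed all the relevant norms of this model.

By Proposition \ref{prop:feedback}, $\mu_\theta$ depends continuously on $(m,k)$.
Hence, for small $\kappa$, every model in $\mathcal G$ belongs to $\Theta_s$ and has
$\mu_\theta\ge\mu/2$ and $\mu_\theta k>h'(0)$ on $I$. It also has $b_1\ge0$, because
$u$ vanishes on $[0,5T/8]$. Therefore
\[
h'\big(z^\theta(T-\tau)\big)=\mu_\theta\Big(k^\circ(\tau)+\sum_j\xi_j\sin(\omega j\tau)\Big),
\qquad\tau\in I .
\]
The sines are orthogonal on $I$ and have mean zero there. Integrating over $I$
recovers $\mu_\theta$ as a Lipschitz function of $z^\theta$. Dividing by
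$\mu_\theta$ then recovers $\xi$ as a Lipschitz function of $z^\theta$. This is (B),
and Proposition \ref{prop:log} applies. The upper bound is Theorem
\ref{th:upper}.
\end{demo}

\section{An example with explicit regret}\label{sec:example}
We now take the objective of \cite[Section 6]{GM}:
\begin{equation}\label{eq:ex}
\varphi(y)=\gamma y,\qquad\ell=0,\qquad h(z)=\beta z^2,\qquad\beta,\gamma>0 .
\end{equation}
The optimal control is $z^\theta(t)=\frac\gamma{2\beta}k(T-t)^+$. If $k\ge0$, then
$V_\theta-J_\theta(z)=\beta\,\E\|z-z^\theta\|^2$.

\begin{thm}\label{th:exact}
Assume (\ref{eq:ex}). For every $M>0$ and every integer $s\ge0$,
\[
\lim_{N\to\infty}\frac{R_N(\Theta)}{\sqrt N\log N}=\frac{\gamma\sigma\sqrt T}{4\pi},
\qquad
\lim_{N\to\infty}\frac{R_N(\Theta_s)}{\sqrt N\log N}=\frac{\gamma\sigma\sqrt T}{4\pi(s+1)} .
\]
The second limit is also local. Let $(a,b^\circ,g^\circ)$ satisfy the inequalities
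defining $\Theta_s$ strictly, with $\min_{[0,T]}k^\circ>0$. Then the limit is the
same for any subclass of $\Theta_s$ that contains, for some $\kappa>0$, all
models $(a,b^\circ+u\,d\tau,g)$ with
$\|u\|_{H^s}+\|u\|_\infty+\|g-g^\circ\|_\infty\le\kappa$.
\end{thm}
\begin{demo}
For the upper bounds, run $n_0=2\lceil n\sqrt{\log N}\,\rceil$ silent launches and
$n$ launches with $z=A\zeta$. Then use $z(t)=\frac\gamma{2\beta}\hat k(T-t)^+$, with
$\hat k$ from Proposition \ref{prop:k}. The silent launches cost
$o(\sqrt N\log N)$. By (\ref{eq:zeta}), each test launch costs
$\beta A^2\|\zeta\|^2+O(1)$. The Hamiltonian $(p^+)^2/(4\beta)$ has a
$\frac1{2\beta}$-Lipschitz derivative, so each later launch costs at most
$\frac{\gamma^2}{4\beta}\E\|\hat k-k\|^2$. The regret is therefore at most
\[
(1+o(1))\Big(\beta A^2+\frac{\gamma^2\sigma^2T}{4\beta A^2}\Big)
\frac{\sqrt N\log N}{\pi(4s+4)},
\]
with $s=0$ in the case of $\Theta$. For $A^2=\gamma\sigma\sqrt T/(2\beta)$ the
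factor in large parentheses equals $\gamma\sigma\sqrt T$.

For the local lower bound, apply Proposition \ref{prop:log} with $\omega=\pi/T$
and $\chi=\sqrt{2/T}$. Decrease $\kappa$ so that $k>0$ on $\mathcal G$. Then (A)
holds with the $\beta$ of (\ref{eq:ex}). Since the $e_j$ are orthonormal, (B) holds
with $L=2\beta/\gamma$. The functions $Te_j'/(\pi j)$ are orthonormal too. By
(\ref{eq:bes0}) and $j\ge\log N$,
\[
\Big(\sum_jj^{-2}\|u_j*\psi\|^2\Big)^{1/2}\le
\Big(\frac\pi{\sqrt T}+\frac C{\log N}\Big)\|\psi\| .
\]
So any $\varrho>\pi^2/T$ is allowed for large $N$, and
$2\beta\sigma/(L\sqrt\varrho)$ can be taken arbitrarily close to
$\gamma\sigma\sqrt T/\pi$. This matches the upper bound. The reference model
$(0,\frac M2\delta_0,0)$ gives the result for $\Theta_s$, and the inclusion
$\Theta_0\subset\Theta$ gives it for $\Theta$.
\end{demo}

The second bound of Theorem \ref{th:upper} is also attained.

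\begin{prop}
If $\varphi=0$, $\ell(y)=\gamma y$ and $h(z)=\beta z^2$ with $\beta,\gamma>0$, then
$R_N(\Theta)\ge c\sqrt N$.
\end{prop}
\begin{demo}
Use the reference model $(0,\frac M2\delta_0,0)$, the baseline (\ref{eq:base}),
and the single function $e_1(\tau)=\tau$, with $\alpha_1=1/\log N$. Let
$\mathcal G=\{|\xi_1|+\|g\|_\infty\le\kappa\}$ with $\kappa$ small. On $\mathcal G$,
conditions (A) and (B) hold with $z^\theta(t)=\frac\gamma{2\beta}\int_0^{T-t}k$. By
(\ref{eq:b1})--(\ref{eq:Pj}), $\E P_1\le C((\log N)^2+R)$. Then (\ref{eq:b2}) and
Jensen's inequality give $R+1\ge cN/((\log N)^2+R)$.
\end{demo}

We finally consider a firm that knows its past spending $z^-$ on $[-T,0)$, and
knows that this is the only source of the baseline. Fix an integer $s\ge0$ and
$0<\kappa\le1/(2\sqrt T)$. Let $\Theta_s[z^-]$ consist of the models
\[
a=0,\qquad b=\delta_0+(1+u(\tau))\,d\tau,\qquad
g(t)=\int_t^Tz^-(t-\tau)(1+u(\tau))\,d\tau ,
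\]
with $\|u\|_{H^s}\le\kappa$. All of them have $k\ge1/2$. For $u=0$ the optimal
schedule is $z^\circ(t)=\frac\gamma{2\beta}(1+T-t)$, and we use the same formula to
define $z^\circ$ on $[-T,0)$.

\begin{thm}\label{th:hist}
Assume (\ref{eq:ex}).
\begin{itemize}
\item[(i)] If $z^-=z^\circ$, then
$c\sqrt N\log N\le R_N(\Theta_s[z^-])\le C\sqrt N\log N$.
\item[(ii)] If $z^-=0$, then
$cN^{1/(2s+3)}\le R_N(\Theta_s[z^-])\le CN^{1/(2s+3)}$.
\end{itemize}
\end{thm}
\begin{demo}
For both lower bounds we use the affine case of Proposition \ref{prop:bayes},
with $e_j=\sqrt{2/T}\sin(\pi j\tau/T)$, $u_j=e_j'$ and
$\mathcal G=\{\|u\|_{H^s}\le\kappa\}$. Conditions (A) and (B) hold as in Theorem
\ref{th:exact}.

(i) The upper bound follows from Theorem \ref{th:upper}. For the lower bound take
the even $j$ in the range of Proposition \ref{prop:log}, with
$\alpha_j^2=1/(j\sqrt N)$. The bound on $\mathbb P(\mathcal G^c)$ is proved as there.
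For even $j$ the function $u_j$ is orthogonal to affine functions, so
$\int_0^Tu_j(\tau)z^\circ(t-\tau)\,d\tau=0$. Hence
\[
\partial_{\xi_j}g+u_j*z_i=u_j*\big((z_i-z^\circ)1_{[0,T]}\big).
\]
By (\ref{eq:bes0}), (\ref{eq:b1}) and $N\sum_j\alpha_j^2\le C\sqrt N\log N$, we get
$\sum_jj^{-2}\E P_j\le C(\sqrt N\log N+R)$. Then (\ref{eq:b2}) and the inequalities
of Jensen and Cauchy--Schwarz give
\[
R+1\ge cN\sum_j\frac1{\E P_j}\ge\frac{cN(\log N)^2}{\sqrt N\log N+R},
\]
which proves the claim.

(ii) Take $1\le j\le Q=\lceil N^{1/(2s+3)}\rceil$ and $\alpha_j^2=\kappa'/N$. Since
$\|u\|^2_{H^s}\le CQ^{2s+2}|\xi|^2$, we have $\mathbb P(\mathcal G^c)\le e^{-cQ}$ for
small $\kappa'$. Here $g=0$. On $\mathcal G$ the function
$u_j*z^\theta=z^\theta(0)e_j+e_j*(z^\theta)'$ has norm at most $C$. So
(\ref{eq:bes0}) and (\ref{eq:b1}) give $\sum_j\E P_j\le C(QN+Q^2R)$. As before,
$R+1\ge cNQ^2/(QN+Q^2R)$. Since $Q\le\sqrt N$, this implies $R\ge cQ$.

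For the upper bound, let $\mathcal K$ be the set of responses $k$ of the class. It
is convex, compact in $L^2$ and bounded in $H^{s+1}$. Group the launches in blocks
of lengths $2^l$, $l\ge0$. In each block use
$z(t)=\frac\gamma{2\beta}\hat k(T-t)$, where $\hat k\in\mathcal K$ is computed from
the previous block and is initially arbitrary. Given the past, the average path
$\bar y$ of block $l$ satisfies
\[
d\bar y=\mathcal Tk\,dt+\sigma2^{-l/2}dB,\qquad\mathcal Tk=z(0)k+z'*k .
\]
As $z(0)\ge\gamma/(4\beta)$ and $\|z'\|\le C$, Gronwall's lemma bounds the inverse of
$\mathcal T$ on $L^2$ by a constant. Thus
$\int((\mathcal T^*)^{-1}\psi)\,d\bar y$ estimates $\int\psi k$ without bias, with
variance at most $C2^{-l}\|\psi\|^2$. In this way estimate the projection of $k$
onto piecewise polynomials of degree $s$ on $\lceil2^{l/(2s+3)}\rceil$ equal
intervals, and project the result onto $\mathcal K$. The mean square error is at
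most $C2^{-l(2s+2)/(2s+3)}$, so the next block has regret at most
$C2^{l/(2s+3)}$. Summing over $2^l\le N$ completes the proof.
\end{demo}

\begin{rmk}
The exact constant is established only for the objective (\ref{eq:ex}) with an
unknown baseline. For nonlinear $\varphi$, Theorem \ref{th:lower} is a worst-case
statement, proved at a model whose optimal control is deterministic. Near a model
whose optimal control reacts to the noise, these reactions are themselves
informative, and the local minimax regret may be smaller. We do not determine it.
\end{rmk}

\end{document}
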